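\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bmean}{\boldsymbol{m}}

\begin{document}

\title{On the equivalence of two predictors for stationary functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Aue, Dubart Norinho and H\"ormann. The theorem concerns a first-order functional autoregression and a fixed number of principal components. It states that the forecast from a least squares vector autoregression on the scores differs from Bosq's forecast by $O_P(1/n)$. The original proof is a perturbation analysis of two inverse Gram matrices. It is replaced here by one application of the normal equations, which shows that Bosq's forecast is an explicit scalar multiple of the least squares forecast in every sample. The rate is read off from the scalar and holds, for fixed dimension, for every centered, stationary and ergodic sequence with finite second moments in a separable Hilbert space. The same authors' bound on the population error caused by dimension reduction in causal functional autoregressions is also derived in a few lines.
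\end{abstract}

\section{Introduction}
\label{s:1}

A functional time series is a sequence of random curves, such as the daily profiles of a pollutant. To forecast the next curve from $Y_1,\ldots,Y_n$, one usually keeps a small number $d$ of functional principal components, FPCs. There are two common ways of doing so. \citet{b00} starts from the first-order functional autoregressive model, FAR(1), and uses the FPCs to solve its Yule-Walker equation. This gives a predictor $\tilde Y_{n+1}$. \citet{adh15}, referred to below as ADH, first convert the curves into vectors of FPC scores and then forecast the vectors. If a first-order vector autoregression, VAR(1), is fit by least squares, this gives a predictor $\hat Y_{n+1}$.

The main theorem of ADH, their Theorem~3.1, connects the two approaches: for FAR(1) data and fixed $d$,
\begin{equation}\label{e:rate}
\|\hat Y_{n+1}-\tilde Y_{n+1}\|=O_P(1/n)\qquad(n\to\infty).
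\end{equation}
Their other theorem bounds the loss incurred by keeping only $d$ components. Bounds of the latter kind have since been given by \citet{kkw17} for functional ARMA processes and by \citet{kk17} for functional linear processes. For \eqref{e:rate}, the original proof is the only one known to the author. It writes both predictors in vectorized form with Kronecker products, compares two Gram matrices entry by entry, and bounds the norm of a matrix of lagged products. It then estimates the difference of the inverse Gram matrices by an inversion formula and a Neumann series, invoking the consistency of the $d$th sample eigenvalue. A similar comparison of inverses is the classical way of relating Yule-Walker and least squares estimators for scalar series (see Section~8.10 of \citealp{bd91}).

The goal of this paper is to show that the inverses need not be compared. In every sample,
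\begin{equation}\label{e:id}
(n-1)\,\tilde Y_{n+1}=(n-w_n)\,\hat Y_{n+1},
\end{equation}
where $w_n$ is the squared Mahalanobis length of the last score vector. The proof of \eqref{e:rate} then has two steps:
\begin{enumerate}\itemsep-.5ex
\item Multiply the normal equations by one vector to obtain \eqref{e:id}.
\item Check that $w_n$ and $\|\tilde Y_{n+1}\|$ are bounded in probability.
\end{enumerate}
No matrix norm appears in this argument, and the only matrix inverted is diagonal. The probabilistic tools are Markov's inequality and the ergodic theorem for real random variables. No result of ADH and no consistency theorem for FPCs is used.

The algebra behind \eqref{e:id} is classical. Yule-Walker estimation is least squares on a series padded with zeros (see \citealp{m75}), and the effect of one observation on a least squares fit is described by the leave-one-out formula, a consequence of the identity of \citet{sm50} (see \citealp{cw82}, or \citealp{d24}). Equation \eqref{e:id} is what these two facts give when combined, and for $d=1$ it is immediate. The contribution made here is the observation that it applies to the two functional predictors and removes the perturbation analysis.

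The setting is described in Section~\ref{s:2}. Section~\ref{s:3} states results that contain Theorem~3.1, Corollary~3.1 and Theorem~3.2 of ADH, under the same numbers. Section~\ref{s:4} deals with centering by the sample mean and Section~\ref{s:5} concludes. The theorems are proved in Appendix~\ref{s:A}.

\section{Methodology}
\label{s:2}

Let $H$ be a real separable Hilbert space, for example $L^2([0,1])$. The symbol $\|\cdot\|$ stands for the norms of both $H$ and $\mathbb{R}^d$, $\|\cdot\|_\mathcal{L}$ for the operator norm, and a prime for transposition. A sequence $(Y_k\colon k\in\mathbb{Z})$ in $H$ is said to satisfy Assumption~{\tt E} if it is strictly stationary and ergodic with $E[\|Y_0\|^2]<\infty$ and $E[Y_0]=0$. The ergodic theorem then states that $n^{-1}\sum_{k=1}^nf(Y_k,Y_{k+1})\to E[f(Y_0,Y_1)]$ almost surely, for every measurable real function $f$ such that $f(Y_0,Y_1)$ is integrable.

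The covariance operator and its sample version are
\[
C(x)=E[\langle Y_0,x\rangle Y_0]
\qquad\text{and}\qquad
\hat C_n(x)=\frac1n\sum_{k=1}^n\langle Y_k,x\rangle Y_k.
\]
As in the proof of ADH, the mean is treated as known. Section~\ref{s:4} covers the subtraction of the sample mean. Denote the eigenvalues of the two operators by $\lambda_1\geq\lambda_2\geq\cdots$ and $\hat\lambda_1\geq\hat\lambda_2\geq\cdots$, and corresponding orthonormal eigenfunctions by $v_\ell$ and $\hat v_\ell$. Ties are allowed. Since $E[\langle Y_k,x\rangle^2]=0$ whenever $C(x)=0$, each $Y_k$ lies almost surely in the closed span of the $v_\ell$ with $\lambda_\ell>0$.

Fix $d\leq\dim H$, let $n\geq2$ and set
\[
\bY_k=(\langle Y_k,\hat v_1\rangle,\ldots,\langle Y_k,\hat v_d\rangle)^\prime,
\qquad
\Lambda=\mathrm{diag}(\hat\lambda_1,\ldots,\hat\lambda_d).
\]
Then $\|\bY_k\|\leq\|Y_k\|$ and, because the $\hat v_\ell$ diagonalize $\hat C_n$,
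\begin{equation}\label{e:gram}
\sum_{k=1}^n\bY_k\bY_k^\prime=n\Lambda.
\end{equation}
Vectors are turned back into curves by the isometry $V\colon\mathbb{R}^d\to H$ given by $Va=\sum_{\ell=1}^da_\ell\hat v_\ell$.

Let $\hat B$ be any $d\times d$ matrix minimizing $\sum_{k=1}^{n-1}\|\bY_{k+1}-B\bY_k\|^2$. It satisfies the normal equations
\begin{equation}\label{e:normal}
\sum_{k=1}^{n-1}\bY_{k+1}\bY_k^\prime=\hat B\sum_{k=1}^{n-1}\bY_k\bY_k^\prime,
\end{equation}
and the VAR(1) predictor of ADH is
\begin{equation}\label{e:ols}
\hat Y_{n+1}=V\hat B\bY_n.
\end{equation}
Components with $\hat\lambda_\ell=0$ are dropped from both predictors studied here. In other words, $d$ is lowered to the rank of $\hat C_n$ if necessary, so that $\Lambda$ is invertible. If no component is left, both predictors are zero.

\section{Comparing predictors for functional autoregressions}
\label{s:3}

The FAR($p$) model is
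\begin{equation}\label{e:far}
Y_k=\Psi_1(Y_{k-1})+\cdots+\Psi_p(Y_{k-p})+\varepsilon_k,\qquad k\in\mathbb{Z}.
\end{equation}
Assumption~{\tt FAR} means that the $\Psi_j$ are bounded linear operators, that the $\varepsilon_k$ are i.i.d.\ and centered with $\sigma^2=E[\|\varepsilon_0\|^2]<\infty$, and that $(Y_k)$ is a centered, square integrable solution which is stationary and causal, that is, $Y_k=g(\varepsilon_k,\varepsilon_{k-1},\ldots)$ for a measurable $g$. Sequences of this form are ergodic, so Assumption~{\tt FAR} implies Assumption~{\tt E}. In the FAR(1) model of ADH, the operator $\Psi=\Psi_1$ satisfies $\|\Psi^{k_0}\|_\mathcal{L}<1$ for some $k_0\geq1$. Assumption~{\tt FAR} then holds with
\begin{equation}\label{e:ma}
Y_k=\sum_{j=0}^\infty\Psi^j(\varepsilon_{k-j}),
\qquad\text{where}\quad
\sum_{j=0}^\infty\|\Psi^j\|_\mathcal{L}<\infty.
\end{equation}

\subsection{The standard predictor as a weighted sum}

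The predictor of \citet{b00}, in the form used by ADH, is
\[
\tilde Y_{n+1}=\frac1{n-1}\sum_{k=1}^{n-1}\sum_{\ell,\ell^\prime=1}^d
\hat\lambda_\ell^{-1}\langle Y_n,\hat v_\ell\rangle\langle Y_k,\hat v_\ell\rangle
\langle Y_{k+1},\hat v_{\ell^\prime}\rangle\hat v_{\ell^\prime}.
\]
Carrying out the sums over $\ell$ and $\ell^\prime$ gives
\begin{equation}\label{e:bosq}
\tilde Y_{n+1}=\frac1{n-1}\sum_{k=1}^{n-1}w_kV\bY_{k+1},
\qquad\text{where}\quad
w_k=\bY_k^\prime\Lambda^{-1}\bY_n,\quad k=1,\ldots,n.
\end{equation}
The last weight, $w_n$, does not occur in the sum. It is the quantity that appears in \eqref{e:id}.

\subsection{Relating the two predictors}

The next theorem gives the exact relation between \eqref{e:ols} and \eqref{e:bosq} and its asymptotic consequence.

\begin{theorem}\label{th:main}
(a) For any $Y_1,\ldots,Y_n\in H$, $n\geq 2$, and any $d$,
\[
(n-1)\,\tilde Y_{n+1}=(n-w_n)\,\hat Y_{n+1}.
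\]
(b) Let Assumption~{\tt E} hold, as it does in the FAR(1) model, and let $d$ be fixed. Then
\[
\|\hat Y_{n+1}-\tilde Y_{n+1}\|=O_P\bigg(\frac1n\bigg)\qquad(n\to\infty).
\]
\end{theorem}

The proof can be found in Appendix~\ref{ss:A1}. To see the connection with the leave-one-out formula, add to the regression an artificial observation with regressor $\bY_n$ and response zero. By \eqref{e:gram}, its leverage is $w_n/n$ and its fitted value, as a curve, is $(n-1)\tilde Y_{n+1}/n$. Its prediction from the remaining observations is $\hat Y_{n+1}$. Part~(a) says that the two differ by the factor one minus leverage.

The identity also shows that the rate cannot be improved in general. Take $H=\mathbb{R}$, $d=1$ and a Gaussian autoregression with coefficient $0<|\psi|<1$ and $\sigma^2>0$. The ergodic theorem gives $\tilde Y_{n+1}=\psi Y_n+o_P(1)$ and $w_n=Y_n^2/\lambda_1+o_P(1)$. By part~(a), $n(\hat Y_{n+1}-\tilde Y_{n+1})$ converges in distribution to $\psi Y_0(Y_0^2/\lambda_1-1)$, which is almost surely nonzero.

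For higher orders, ADH apply both methods to the stacked observations $X_k=(Y_k,\ldots,Y_{k-p+1})^\prime\in H^p$ and keep the first coordinate of each forecast. The sequence $(X_k)$ inherits Assumption~{\tt E} from $(Y_k)$, and taking a coordinate does not increase the norm. Theorem~\ref{th:main} applied in $H^p$ therefore yields the following.

\begin{corollary}\label{cor:p}
Let Assumption~{\tt FAR} hold for model \eqref{e:far} and let $d$ be fixed. Then the first coordinates of the predictors $\hat X_{n+1}$ and $\tilde X_{n+1}$ satisfy $\|\hat X_{n+1}^{(1)}-\tilde X_{n+1}^{(1)}\|=O_P(1/n)$.
\end{corollary}

\subsection{Bounding the dimension reduction error}

The second theorem of ADH concerns population quantities. Let $p\leq m\leq n$. Denote by $\check y_\ell$ the best linear predictor of $\langle Y_{n+1},v_\ell\rangle$ from the scores $\langle Y_k,v_i\rangle$ with $i\leq d$ and $n-m<k\leq n$, and set $\check Y_{n+1}=\sum_{\ell=1}^d\check y_\ell v_\ell$. Let $Q$ be the orthogonal projection onto the closed span of $(v_\ell\colon\ell>d)$.

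\begin{theorem}\label{th:error}
Let Assumption~{\tt FAR} hold for model \eqref{e:far}. Then
\[
E\big[\|Y_{n+1}-\check Y_{n+1}\|^2\big]
\leq\sigma^2+\bigg(1+\bigg[\sum_{j=1}^p\|\Psi_jQ\|_\mathcal{L}\bigg]^2\bigg)\sum_{\ell>d}\lambda_\ell.
\]
\end{theorem}

ADH assume that the $\Psi_j$ are Hilbert-Schmidt and have $\psi_{j;d}=(\sum_{\ell>d}\|\Psi_j(v_\ell)\|^2)^{1/2}$ in place of $\|\Psi_jQ\|_\mathcal{L}$. Their bound follows, since $\psi_{j;d}$ is the Hilbert-Schmidt norm of $\Psi_jQ$ and thus at least its operator norm. The proof in Appendix~\ref{ss:A2} keeps their idea of comparing $\check Y_{n+1}$ with the truncated autoregression, but replaces the coordinate calculations by Minkowski's inequality. Operator norms have been used for such truncation errors before, for example in the proof of Lemma~3.12 in the arXiv version of \citet{kkw17}.

\section{Prediction with an estimated mean}
\label{s:4}

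When introducing their method, ADH subtract the sample mean $\hat\mu_n=n^{-1}\sum_{k=1}^nY_k$ in the covariance estimator, which then becomes
\[
\hat C_n^c(x)=\hat C_n(x)-\langle\hat\mu_n,x\rangle\hat\mu_n.
\]
The scores may or may not be centered as well. The next theorem shows that their result holds under either convention.

\begin{theorem}\label{th:mean}
Let Assumption~{\tt E} hold, let $d$ be fixed and take $\hat\lambda_\ell$ and $\hat v_\ell$ from $\hat C_n^c$. Then the predictors \eqref{e:ols} and \eqref{e:bosq} satisfy \eqref{e:rate} in each of the following cases:
\begin{enumerate}\itemsep-.5ex
\item[(i)] the scores are $\langle Y_k-\hat\mu_n,\hat v_\ell\rangle$;
\item[(ii)] the scores are $\langle Y_k,\hat v_\ell\rangle$, and $\|\hat\mu_n\|=O_P(n^{-1/2})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ss:A3}. In case~(i), adding a fixed curve to all observations changes nothing, so the true mean may be arbitrary. The condition in~(ii) holds in the FAR(1) model of ADH, where \eqref{e:ma} and Minkowski's inequality give
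\[
\big(E[\|\hat\mu_n\|^2]\big)^{1/2}\leq\frac{\sigma}{\sqrt n}\sum_{j=0}^\infty\|\Psi^j\|_\mathcal{L}.
\]
It also holds for the stacked process in their Corollary~3.1, whose hypotheses make $(X_k)$ a first-order autoregression of the form \eqref{e:ma} in $H^p$.

\section{Conclusions}
\label{s:5}

Bosq's predictor equals the least squares VAR(1) predictor on the FPC scores multiplied by $(n-w_n)/(n-1)$. For a fixed number of components, their asymptotic equivalence follows from this identity under stationarity, ergodicity and finite second moments, whether or not the autoregressive model is correct. The identity itself remains valid when $d$ grows with $n$ or is chosen from the data, but no rate is claimed for those cases.

\appendix

\section{Theoretical considerations}
\label{s:A}

The only asymptotic property of the sample FPCs that is needed is a lower bound for one eigenvalue. It comes from the usual dimension count behind the min-max principle.

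\begin{lemma}\label{le:eig}
Let Assumption~{\tt E} hold and let $\lambda_d>0$. Then $P(\hat\lambda_d\geq\lambda_d/2)\to1$.
\end{lemma}

\begin{proof}
The $d$-dimensional span of $v_1,\ldots,v_d$ contains a unit vector $x$ orthogonal to $\hat v_1,\ldots,\hat v_{d-1}$. As $\langle C(x),x\rangle\geq\lambda_d$,
\[
\hat\lambda_d\geq\langle\hat C_n(x),x\rangle
\geq\lambda_d-\sum_{\ell,\ell^\prime=1}^d\big|\langle(\hat C_n-C)(v_\ell),v_{\ell^\prime}\rangle\big|.
\]
Each summand tends to zero almost surely, by the ergodic theorem applied to the real variables $\langle Y_k,v_\ell\rangle\langle Y_k,v_{\ell^\prime}\rangle$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{ss:A1}

(a) Multiply \eqref{e:normal} from the right by $\Lambda^{-1}\bY_n$ and use \eqref{e:gram} to get
\begin{equation}\label{e:key}
\sum_{k=1}^{n-1}w_k\bY_{k+1}
=\hat B\,(n\Lambda-\bY_n\bY_n^\prime)\,\Lambda^{-1}\bY_n
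=(n-w_n)\,\hat B\bY_n.
\end{equation}
Applying $V$ gives the assertion.

(b) If $C$ has rank $r<d$, then $\hat C_n$ has rank at most $r$ almost surely, and the predictors are those for dimension $r$ (zero if $r=0$). It can thus be assumed that $\lambda_d>0$. On the event in Lemma~\ref{le:eig} one has $|w_k|\leq2\|Y_k\|\|Y_n\|/\lambda_d$ for all $k\leq n$, so that
\[
0\leq w_n\leq\frac{2\|Y_n\|^2}{\lambda_d}
\qquad\text{and}\qquad
\|\tilde Y_{n+1}\|\leq\frac{2\|Y_n\|}{\lambda_d}\cdot\frac1{n-1}\sum_{k=1}^{n-1}\|Y_k\|\|Y_{k+1}\|.
\]
Both $\|Y_n\|^2$ and the last average have expectation at most $E[\|Y_0\|^2]$. By Markov's inequality, $w_n$ and $\|\tilde Y_{n+1}\|$ are therefore $O_P(1)$. In particular, $w_n\leq n/2$ with probability tending to one, and then part~(a) gives
\[
\|\hat Y_{n+1}-\tilde Y_{n+1}\|=\frac{|w_n-1|}{n-w_n}\,\|\tilde Y_{n+1}\|=O_P\bigg(\frac1n\bigg).
\]
This completes the proof. \qed

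\subsection{Proof of Theorem~\ref{th:error}}
\label{ss:A2}

Let $\Pi$ be the orthogonal projection onto the span of $v_1,\ldots,v_d$. Then $Y_k=\Pi Y_k+QY_k$ almost surely, and $E[\|QY_k\|^2]=\tau$, where $\tau=\sum_{\ell>d}\lambda_\ell$. By \eqref{e:far},
\[
\Pi Y_{n+1}-\sum_{j=1}^p\Pi\Psi_j\Pi Y_{n+1-j}=\Pi(\varepsilon_{n+1}+R),
\qquad\text{where}\quad
R=\sum_{j=1}^p\Psi_jQY_{n+1-j}.
\]
The sum on the left is linear in the first $d$ scores of the last $p$ curves, so it predicts $\Pi Y_{n+1}$ no better than $\check Y_{n+1}$ does. Since $\varepsilon_{n+1}$ is centered and independent of $R$,
\[
E\big[\|Y_{n+1}-\check Y_{n+1}\|^2\big]
=\tau+E\big[\|\Pi Y_{n+1}-\check Y_{n+1}\|^2\big]
\leq\tau+\sigma^2+E\big[\|R\|^2\big].
\]
Finally, $Q^2=Q$ and Minkowski's inequality give $(E[\|R\|^2])^{1/2}\leq\sqrt{\tau}\sum_{j=1}^p\|\Psi_jQ\|_\mathcal{L}$. \qed

\subsection{Proof of Theorem~\ref{th:mean}}
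\label{ss:A3}

As before, it can be assumed that $\lambda_d>0$. Lemma~\ref{le:eig} holds for $\hat C_n^c$ with the same proof, because $\langle\hat\mu_n,v_\ell\rangle\to0$ almost surely by the ergodic theorem.

(i) Apply Theorem~\ref{th:main}(a) to the curves $Y_k-\hat\mu_n$. Apart from Lemma~\ref{le:eig}, the proof of part~(b) uses only a uniform bound on the second moments of the curves, and $E[\|Y_k-\hat\mu_n\|^2]\leq4E[\|Y_0\|^2]$.

(ii) Let $\bmean=n^{-1}\sum_{k=1}^n\bY_k$, so that $n\|\bmean\|^2\leq n\|\hat\mu_n\|^2=O_P(1)$. The right-hand side of \eqref{e:gram} is now $n\Lambda+n\bmean\bmean^\prime$. Carrying the additional term through \eqref{e:key} leads to
\[
(n-1)(\hat Y_{n+1}-\tilde Y_{n+1})
=V\hat B\big[(w_n-1)\bY_n-n\bmean\bmean^\prime\Lambda^{-1}\bY_n\big].
\]
The bracket is $O_P(1)$ by Lemma~\ref{le:eig}. The smallest eigenvalue of $\sum_{k=1}^{n-1}\bY_k\bY_k^\prime$ is at least $n\hat\lambda_d-\|Y_n\|^2$, which exceeds $n\lambda_d/4$ with probability tending to one. On this event, \eqref{e:normal} implies
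\[
\|\hat B\|_\mathcal{L}\leq\frac{4}{n\lambda_d}\sum_{k=1}^{n-1}\|Y_k\|\|Y_{k+1}\|=O_P(1),
\]
and \eqref{e:rate} follows. \qed

\end{document}
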